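# Error and Leakage Exponents in the Privacy-Utility Management of a Test on the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**—A management unit observes $n$ i.i.d. samples and releases a message from which a binary utility hypothesis, a low or a high mean, is tested. Every other feature of the sampling distribution is private. The leakage is the largest total variation distance between two laws of the message under the same utility hypothesis. For any finite alphabet and an unconstrained release, the complete region of error and leakage exponents is determined. It is given by Chernoff's formula, with the divergence replaced by the value of an obstacle problem in the complex plane that does not involve $n$. For Gaussian samples of known variance, the Bayesian trade-off is found in closed form. As the error exponent falls from the Chernoff information $C$ towards zero, the best leakage exponent rises from $C$ towards $\pi^2C/4$. The same curve is the limit for finite alphabets when the two thresholds on the mean merge.

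## I. Introduction

The privacy cost of supporting a hypothesis test has been measured by mutual information [2], by equivocation and distortion [3], and by the error exponent of an adversary [1], [4]. In the model of Li and Oechtering [1], one recipient tests both a binary utility hypothesis and a binary privacy hypothesis, and a management unit (MU) minimizes the error exponent of the second test. That exponent is already zero when the adversary errs with a small constant probability. A stronger requirement is that the adversary's advantage over guessing vanishes quickly for every pair of private values, in the spirit of [5].

Without privacy, the Bayesian error exponent is a Chernoff information [6], minimized over pairs if the hypotheses are finite and composite [1, Theorem 1]. Releasing only the decision makes the leakage at most the error probability. To leak less, the power function of the test must be nearly constant on each hypothesis. The existence of tests with exactly constant power is studied in [7], [8]. On an interval of Bernoulli parameters only trivial tests have this property, because the power function is a polynomial. Nacu and Peres [9] showed that analytic functions can be approximated exponentially fast by such power functions, without identifying the best exponent. To our knowledge, the optimal joint error and leakage exponents have not been determined for a continuum of private values.

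In this paper, we determine them when the utility hypothesis is that the mean is at most $a$ or at least $b$, and the privacy hypothesis is the whole distribution. In a smart metering system, the provider would learn whether consumption is low or high, and almost nothing else. Nothing is required for means between $a$ and $b$, and the energy constraint of [1] is taken to be inactive (Remark 1). Theorem 1 gives the exact region for every finite alphabet, in variational form. Theorem 2 gives the Bayesian trade-off in closed form for Gaussian samples of known variance. Theorem 3 shows that this closed form also governs finite alphabets as $b-a\to0$.

The main step is an exact large deviation bound for *signed* mixtures of product distributions. Duality turns this bound into a policy. The converse rests on showing that the bound is attained by signed mixtures whose resulting density is nonnegative. Several ideas are borrowed. Linear programming duality and complex analysis were combined for an estimation problem in [10]. Bounding a mass by nonnegative test functions is the Chebyshev–Markov method [11]. The constraint on zeros in Definition 1 comes from discrete orthogonal polynomials [12], [13].

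## II. Problem Statement

Let $\mathcal X$ be a finite set of reals, normalized so that $\min\mathcal X=0$ and $\max\mathcal X=1$. For $0<a<b<1$, define the sets of pmfs
$$\Theta_0=\{p:\mathbb E_pX\le a\},\qquad \Theta_1=\{p:\mathbb E_pX\ge b\}.$$
Given the utility hypothesis $U=u$, the privacy hypothesis selects some $p\in\Theta_u$, and $X^n$ is i.i.d. according to $p$. A policy is a channel from $X^n$ to a release $Y$, from which a decision $\hat U$ is made. The error probability and the leakage under $u$ are
$$\alpha_u=\sup_{p\in\Theta_u}\Pr\nolimits_p(\hat U\ne u),\qquad \delta_u=\sup_{p,p'\in\Theta_u}d_{\rm TV}(p_{Y|p},p_{Y|p'}).$$
An adversary who is told $U=u$ and tests two equiprobable private values errs with probability at least $(1-\delta_u)/2$.

Releasing $\hat U$ instead of $Y$ preserves $\alpha_u$, does not increase $\delta_u$, and gives $\delta_u\le\alpha_u$. We therefore write the leakage exponent as the error exponent plus a *privacy margin*. For $\lambda_u>0$ and $\Delta_u\ge0$, the tuple $(\lambda_0,\lambda_1,\Delta_0,\Delta_1)$ is *achievable* if some sequence of policies and tests satisfies
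$$\alpha_u\le e^{-n\lambda_u+o(n)},\qquad \delta_u\le e^{-n(\lambda_u+\Delta_u)+o(n)},\qquad u=0,1 .$$
The Bayesian trade-off is
$$\lambda^*(\Delta)=\sup\{\lambda>0:(\lambda,\lambda,\Delta,\Delta)\text{ is achievable}\},$$
with $\sup\emptyset=0$. Logarithms are natural, and $H$ and $D$ denote the binary entropy and divergence.

The problem reduces to binomial observations. The MU can replace each $X_i$ by a Bernoulli$(X_i)$ bit, whose law depends only on the mean. Conversely, any policy must work for the pmfs supported on $\{0,1\}$, for which the number of ones is sufficient. Hence we may assume that the observation is Binomial$(n,p)$, that $\Theta_0=[0,a]$ and $\Theta_1=[b,1]$, and that $Y=\hat U$. Then $\delta_u$ is the oscillation of the error probability over $\Theta_u$.

**Remark 1.** The model of [1] has an independent supply $Z_i\in\mathcal Z$ and the constraint $0\le\frac1n\sum_i(y_i+z_i-x_i)\le s$. Our converse holds under any constraint. Our policies meet this one for large $n$ if $\min\mathcal Z>0$ and $s\ge1+\max\mathcal Z$, since the bit can be sent as $(1,\dots,1,1)$ or $(1,\dots,1,0)$. Tighter constraints are not treated.

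## III. Error Exponent of Signed Mixtures

Let the observation have density $p_\theta$, and let $\mu$ be a finite signed measure on the parameters, with total variation norm $\|\mu\|$. Define
$$h_\mu=\int p_\theta\,\mu(d\theta),\qquad \|\mu\|_\Delta=\|h_\mu\|_1+e^{-n\Delta}\|\mu\|.$$
The condition $\|\mu\|_\Delta\le1$ allows weights of size $e^{n\Delta}$, provided that they cancel in the mixture. This section determines how large the tail of such a mixture can be.

### A. Binomial Mixtures

Let $\mathbb H=\{z:\operatorname{Re}z>0\}$. For $x>0$, let
$$\Psi(x)=\sup_{0<p\le a}\{x\log p+(1-x)\log(1-p)\}.$$
This convex function equals $-H(x)$ for $x\le a$ and is affine for $x\ge a$. The Riesz measure of a subharmonic function $v$ is $\nu_v=\nabla^2v/2\pi$.

**Definition 1.** Let $\mathcal V_\Delta$ be the set of subharmonic functions $v\not\equiv-\infty$ on $\mathbb H$ such that

- **(V1)** $v(z)\le\Delta+\Psi(\operatorname{Re}z)$ on $\mathbb H$;
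- **(V2)** $\nu_v$ dominates length measure on the set $\{x\in(0,1]:v(x)>-H(x)\}$.

Put $I_\Delta(0,a)=0$ and, for $t\in(0,1]$,
$$I_\Delta(t,a)=\max\Big\{0,\;-H(t)-\sup_{v\in\mathcal V_\Delta}v(t)\Big\}.$$

Here $v$ represents the exponent of a mixture, continued to complex types. Condition (V1) expresses the bound on $\|\mu\|$. Condition (V2) says that $v$ can exceed the level allowed by $\|h_\mu\|_1\le1$ only where the mixture has a zero next to every type.

Since $\Psi(\operatorname{Re}z)\in\mathcal V_\Delta$, we have $I_\Delta(t,a)=0$ for $t\le a$, and
$$D(t\|a)-\Delta\le I_\Delta(t,a)\le D(t\|a)\qquad(t\ge a).\tag{1}$$
Also, $I_\Delta$ is nonincreasing and 1-Lipschitz in $\Delta$, because $v\in\mathcal V_{\Delta+\eta}$ implies $v-\eta\in\mathcal V_\Delta$.

**Proposition 1.** Let the observation be Binomial$(n,p)$, let all measures be supported on $[0,a]$, and let $t\in[0,1]$ and $\Delta\ge0$.

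(a) If $k_n/n\to t$ and $\|\mu_n\|_\Delta\le1$ along a sequence of $n$, then
$$\limsup\frac1n\log|h_{\mu_n}(k_n)|\le-I_\Delta(t,a).$$

(b) If $|k_n-nt|<1$ and $\eta>0$, then for all large $n$ there is $\mu_n$ with
$$h_{\mu_n}\ge0,\qquad\|\mu_n\|_\Delta\le1,\qquad h_{\mu_n}(k_n)\ge e^{-n(I_\Delta(t,a)+\eta)}.$$

The proof is given in the appendix.

### B. Gaussian Mixtures

Let $\Delta>0$ and $r=\sqrt{2\Delta}$. For $s\in\mathbb H$ and real $x$, define
$$Q(s)=\frac1\pi\int_{\mathbb R}\frac{s\,\min\{\Delta,\omega^2/2\}}{s^2+\omega^2}\,d\omega,$$
$$L(s)=\frac{s^2}2+Q(s)=\frac{rs+(s^2+r^2)\arctan(s/r)}{\pi},$$
$$J_\Delta(x)=\sup_{c>0}\{cx-L(c)\}.$$
The real part of $Q$ is the Poisson integral of $\min\{\Delta,\omega^2/2\}$, so $0\le\operatorname{Re}Q\le\Delta$. On the positive axis, $Q$ increases from $Q(0+)=0$.

The function $\min\{\Delta,\omega^2/2\}-\omega^2/2$ is concave and not affine. Therefore, for each $c>0$,
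$$\omega\mapsto\operatorname{Re}L(c+i\omega)\ \text{ is even and has a negative second derivative.}\tag{2}$$
Finally, $L'(c)=\frac2\pi\big(r+c\arctan(c/r)\big)$. Hence $J_\Delta(x)>0$ if and only if $x>2r/\pi$.

**Proposition 2.** Let the observation be $\mathcal N(\theta,1/n)$, and let all measures be supported on $(-\infty,0]$. Fix $x>2r/\pi$ and $\eta>0$. The following hold for all large $n$.

(a) Every $\mu$ satisfies $\int_x^\infty|h_\mu|\le e^{-n(J_\Delta(x)-\eta)}\|\mu\|_\Delta$.

(b) Some $\mu\ne0$ satisfies $h_\mu\ge0$ on $\mathbb R$, and $h_\mu\ge e^{-n(J_\Delta(x)+\eta)}\|\mu\|_\Delta$ on a neighborhood of $x$ that does not depend on $n$.

The proof is given in the appendix.

## IV. Optimal Management of Hypothesis Tests

The next lemma connects signed mixtures to policies. It holds for any family of densities with respect to a $\sigma$-finite measure.

**Lemma 1.** Let $0<\alpha_u\le\frac12$ and $\delta_u\ge0$. Put $B_u(\mu)=\alpha_u\|h_\mu\|_1+\delta_u\|\mu\|$.

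(a) Let $T_0,T_1$ partition the sample space. Suppose that $\int_{T_{1-u}}|h_\mu|\le B_u(\mu)$ for $u=0,1$ and every finitely supported $\mu$ on $\Theta_u$. Then some randomized test has error probability in $[\alpha_u-\delta_u,\alpha_u+\delta_u]$ at every point of $\Theta_u$, for both $u$.

(b) Let a test reject $u$ with probability $\phi_u(\cdot)$. Suppose that on $\Theta_u$ its error probability is at most $\alpha_u$ and has oscillation at most $\delta_u$. Then $\int\phi_uh_\mu\le B_u(\mu)$ for every $\mu$ on $\Theta_u$ with $h_\mu\ge0$.

*Proof.* (a) Put $\beta=1-\alpha_0-\alpha_1$, and let $A$ be the function equal to $\alpha_u$ on $T_u$. For $\mu_u$ on $\Theta_u$, write $h_u=h_{\mu_u}$ and $m_u=\int_{T_{1-u}}|h_u|$. By the triangle inequality on each $T_u$ and the hypothesis,
$$\begin{aligned}
\int A|h_0+h_1|+\sum_u\delta_u\|\mu_u\|
&\ge\sum_uB_u(\mu_u)-(\alpha_0+\alpha_1)(m_0+m_1)\\
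&\ge\beta(m_0+m_1)\ \ge\ \beta\Big|\int_{T_1}h_0-\int_{T_0}h_1\Big|.
\end{aligned}$$
Apply the Hahn–Banach theorem in $L^1\oplus\ell^1(\Theta_0)\oplus\ell^1(\Theta_1)$. It gives functions $c,r_0,r_1$, bounded by one in absolute value, such that for all $\mu_0,\mu_1$,
$$\beta\Big(\int_{T_1}h_0-\int_{T_0}h_1\Big)+\int Ac\,(h_0+h_1)=\sum_u\delta_u\int r_u\,d\mu_u .\tag{3}$$
Decide $\hat U=1$ with probability
$$\phi=\alpha_0+\beta\mathbf 1_{T_1}+Ac,\tag{4}$$
which lies in $[0,1]$. Inserting point masses in (3) gives $\mathbb E_\theta\phi=\alpha_0+\delta_0r_0(\theta)$ on $\Theta_0$, and $\mathbb E_\theta\phi=1-\alpha_1+\delta_1r_1(\theta)$ on $\Theta_1$.

(b) Let $f(\theta)=\mathbb E_\theta\phi_u$ and fix $\theta_0\in\Theta_u$. Since $\mu(\Theta_u)=\|h_\mu\|_1$,
$$\int\phi_uh_\mu=f(\theta_0)\|h_\mu\|_1+\int\big(f-f(\theta_0)\big)\,d\mu\le B_u(\mu).\qquad\blacksquare$$

The policy (4) is an ordinary test followed by a rare random flip. The flip probability depends on the data, and is chosen to cancel the dependence of the error probability on the private value.

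Write $I^0_\Delta(t)=I_\Delta(t,a)$ and $I^1_\Delta(t)=I_\Delta(1-t,1-b)$.

**Theorem 1.** In the model of Section II, a tuple with $\lambda_u>0$ and $\Delta_u\ge0$ is achievable if and only if every $t\in[0,1]$ satisfies
$$I^0_{\Delta_0}(t)\ge\lambda_0\quad\text{or}\quad I^1_{\Delta_1}(t)\ge\lambda_1 .\tag{5}$$
In particular,
$$\lambda^*(\Delta)=\inf_{0\le t\le1}\max\{I^0_\Delta(t),I^1_\Delta(t)\}.\tag{6}$$

*Proof.* Proposition 1 applies to $\Theta_1$ after exchanging zeros and ones. Fix $0<\lambda_u'<\lambda_u''<\lambda_u$. In Lemma 1, take $\alpha_u=e^{-n\lambda_u'}$ and $\delta_u=\alpha_ue^{-n\Delta_u}$, so that $B_u(\mu)=\alpha_u\|\mu\|_{\Delta_u}$.

Assume (5). Call $k\in\{0,\dots,n\}$ *$u$-small* if $|h_\mu(k)|\le e^{-n\lambda''_u}\|\mu\|_{\Delta_u}$ for all $\mu$ on $\Theta_u$. For large $n$, every $k$ is 0-small or 1-small. Otherwise, a subsequence of exceptional types $k_n/n$ would converge to some $t$, and Proposition 1(a) would give $I^u_{\Delta_u}(t)\le\lambda_u''$ for both $u$.

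Let $T_1$ consist of the 0-small points and $T_0$ of the others. Since $(n+1)e^{-n\lambda''_u}\le\alpha_u$ for large $n$, Lemma 1(a) gives a policy with error at most $2\alpha_u$ and leakage at most $2\delta_u$. A diagonal argument with $\lambda_u'\uparrow\lambda_u$ proves achievability.

Conversely, let the tuple be achievable. For large $n$, the tests satisfy the hypotheses of Lemma 1(b). Fix $t$ and $\eta>0$, and put $k_n=\lfloor nt\rfloor$. The measures of Proposition 1(b) give
$$\phi_u(k_n)\le\exp\big(n(I^u_{\Delta_u}(t)+\eta-\lambda_u')\big),\qquad u=0,1 .$$
Since $\phi_0+\phi_1=1$, at least one of the two exponents is nonnegative. Letting $\eta\downarrow0$ and $\lambda_u'\uparrow\lambda_u$ proves (5). $\blacksquare$

By (1), the value $\lambda^*(0)$ is the Chernoff information between Bernoulli$(a)$ and Bernoulli$(b)$.

**Remark 2.** The trade-off disappears if $\Theta_0$ and $\Theta_1$ are replaced by fixed, disjoint finite sets, as in [1]. The product distributions then concentrate on disjoint sets, so $\|\mu\|\le2\|h_\mu\|_1$ for large $n$. Lemma 1(a) with $\delta_u=0$ gives zero leakage at the full exponent of [1, Theorem 1].

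**Remark 3.** Let $\Delta_u>0$. Suppose that privacy instead requires the ratio of output probabilities under any two members of $\Theta_u$ to be at most $1+e^{-n\Delta_u+o(n)}$. The region (5) is unchanged. The policies above have this property, and the property implies the oscillation bound used in the converse.

To state the closed form, define a function $\ell$ on $(0,\pi^2/4]$ by
$$\kappa=\frac{\pi^2}{4(1+\psi\tan\psi)^2},\qquad \ell(\kappa)=\frac{\pi(\tan\psi-\psi+\psi\tan^2\psi)}{2(1+\psi\tan\psi)^2},\qquad0\le\psi<\frac\pi2 .\tag{7}$$
Put $\ell(\kappa)=0$ for $\kappa>\pi^2/4$.

**Theorem 2.** Let the $X_i$ be i.i.d. $\mathcal N(\theta,\sigma^2)$ with $\sigma$ known. Let $\Theta_0=(-\infty,a]$ and $\Theta_1=[b,\infty)$ with $a<b$, and put $C=(b-a)^2/8\sigma^2$. Then, for every $\Delta>0$,
$$\lambda^*(\Delta)=C\,\ell(\Delta/C).$$

*Proof.* Normalize so that $\sigma=1$, $a=0$ and $b=2x$, and reduce to the sample mean. Suppose first that $x>2r/\pi$.

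Take $T_1=[x,\infty)$. Proposition 2(a), its mirror image and Lemma 1(a) give $\lambda^*(\Delta)\ge J_\Delta(x)$.

Now let $\lambda$ be achievable with margin $\Delta$, and suppose that $\lambda>J_\Delta(x)$. By Proposition 2(b), its mirror image and Lemma 1(b), the integrals of $\phi_0$ and of $\phi_1$ over a fixed interval around $x$ both tend to zero. This contradicts $\phi_0+\phi_1=1$.

Thus $\lambda^*(\Delta)=J_\Delta(x)$. By monotonicity of $\lambda^*$ and continuity of $J_\Delta(x)$ in $\Delta$, both sides vanish when $x\le2r/\pi$. Substituting $c=r\tan\psi$ in $x=L'(c)$ and $J_\Delta(x)=cx-L(c)$, with $C=x^2/2$, yields (7). $\blacksquare$

**Theorem 3.** In the model of Section II, let $C$ be the Chernoff information between Bernoulli$(a)$ and Bernoulli$(b)$. Fix $\kappa>0$ and $p_0\in(0,1)$. If $a,b\to p_0$ with $a<b$, then
$$\lambda^*(\kappa C)/C\to\ell(\kappa).$$

The proof is given in the appendix.

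## V. Numerical Example

The table evaluates the Gaussian trade-off (7), where $\rho=\lambda+\Delta$ is the leakage exponent. The first and last columns are limits.

| $\psi$ | $\pi/2$ | $5\pi/12$ | $\pi/3$ | $\pi/4$ | $\pi/6$ | $\pi/12$ | $0$ |
|---|---|---|---|---|---|---|---|
| $\lambda/C$ | 1 | 0.937 | 0.759 | 0.493 | 0.211 | 0.034 | 0 |
| $\rho/C$ | 1 | 1.008 | 1.071 | 1.267 | 1.666 | 2.189 | 2.467 |

The midpoint threshold test attains $\lambda=\rho=C$. Flipping its output with a data-independent probability below $1/4$ can lower $\lambda$, but leaves $\rho=C$. In contrast, the optimal policy achieves $\rho>C$ whenever $0<\lambda<C$. No policy with a positive error exponent reaches $\rho=\pi^2C/4$.

## VI. Conclusion

For a test on the mean with the whole distribution private and an unconstrained release, we determined the exact region of error and leakage exponents on finite alphabets. We evaluated the Bayesian trade-off in closed form for Gaussian samples, and for finite alphabets in the limit of close thresholds. The achievability argument of Lemma 1 applies to arbitrary composite hypotheses, whereas the converse uses the exponential family structure. General sets $\Theta_u$ and an active energy constraint remain open.

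## Appendix

We use the following results.

**(F1)** [14, Section 3.2] Let subharmonic functions $v_n$ on a domain be locally uniformly bounded above. Either $v_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$. Along that subsequence, $\nu_{v_n}\to\nu_v$ vaguely, and $\limsup v_n(z_n)\le v(z)$ whenever $z_n\to z$.

**(F2)** Let $v_n\to v$ as in (F1). Let positive measures $\tau_n\to\tau$ weakly on a compact subset of the domain. If $\tau_n$ gives mass at most $K\epsilon$ to every disc of radius $\epsilon$, for a constant $K$, then $\int v_n\,d\tau_n\to\int v\,d\tau$.

Indeed, the mass bound makes the logarithmic potentials of $\tau_n$ converge locally uniformly. The claim then follows from the Riesz decomposition of $v_n$ and Fubini's theorem.

**(F3)** [15] If $w$ is subharmonic on $\mathbb H$, $t>0$ and $w(t)>-\infty$, there is a holomorphic $F$ on $\mathbb H$ with
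$$|F(t)|^2=e^{w(t)},\qquad\int_{\mathbb H}|F|^2e^{-w}|z+t|^{-4}\,dA\le K_t ,$$
where $K_t$ depends only on $t$. This is the Ohsawa–Takegoshi theorem for a point of the unit disc, transported by a Möbius map.

**(F4)** [16] Let $F$ be plurisubharmonic on a product of two convex planar domains. Suppose that the first domain and $F$ are invariant under translation of the first variable along some line. Then the infimum of $F$ over the first variable is subharmonic in the second, or identically $-\infty$.

### A. Proof of Proposition 1

For $t=0$, part (a) is trivial, and part (b) holds with half a unit mass at $p=0$. Assume $t>0$.

*Proof of (a).* Pass to a subsequence on which $\frac1n\log|h_{\mu_n}(k_n)|$ has a finite limit $\gamma\le0$. On $\mathbb H$, define
$$G_n(z)=\int_{(0,a]}p^{nz}(1-p)^{n(1-z)}\,\mu_n(dp),\qquad v_n=\frac1n\log|G_n| .$$
For $k\ge1$ we have $h_{\mu_n}(k)=\binom nkG_n(k/n)$. Hence $v_n$ satisfies (V1),
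$$v_n(k/n)\le-H(k/n)+\frac{\log(n+1)}n\qquad(1\le k\le n),\tag{8}$$
and $v_n(k_n/n)\to\gamma-H(t)$. By (F1), a subsequence converges to some $v$ that satisfies (V1) and $v(t)\ge\gamma-H(t)$. It remains to check (V2), since then $\gamma\le-I_\Delta(t,a)$.

Fix $x_0\in(0,1)$. Call a point $k/n\in[x_0,1]$ *free* if $G_n$ has no zero within distance $1/(3n)$ of it. For each free point, spread mass $1/n$ uniformly on the circle of radius $1/(3n)$ around it. Let $\tau$ be a subsequential weak limit of these measures.

The discs around the non-free points are disjoint, and each contains a zero, which has Riesz mass at least $1/n$. Therefore $\nu_v+\tau$ dominates length on $[x_0,1]$.

At a free point, $v_n$ equals its mean over the circle. Weight each circle by the value at its center of a continuous function $\chi\ge0$. Then (F2) and (8) give $\int\chi\,(v+H)\,d\tau\le0$. Since $\chi$ is arbitrary, $\tau$ vanishes on $\{v>-H\}$. Since $x_0$ is arbitrary, (V2) follows.

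*Proof of (b).* Fix $0<\eta<1$. Below, $K$ denotes constants that depend only on $a,t,\Delta$, and $n$ is large. It suffices to prove the claim with $K\eta$ in place of $\eta$.

Choose $v\in\mathcal V_\Delta$ with
$$-I_\Delta(t,a)-\eta\le v(t)+H(t)\le0 .$$
The upper bound can be arranged by subtracting a nonnegative constant. Put
$$N=\lceil(1+\eta)n\rceil,\qquad l_0=\lceil Nt\rceil,\qquad x_0=\min\{a,\eta t/4\}.$$

*Step 1: zeros on the lattice.* The set $S=\{x\in[x_0,1]:v(x)\ge-H(x)+\eta\}$ is compact and does not contain $t$. Its potential $W_S(z)=\int_S\log|z-x|\,dx$ is uniformly continuous. By (V2), the function $w=v-W_S$ is subharmonic on $\mathbb H$.

Choose a finite union $S'$ of disjoint closed intervals that contains $S$ in its interior and does not contain $t$. Make $S'\setminus S$ so small in measure that $|W_{S'}(z)-W_S(z)|\le\eta\log(e+|z|)$ for all $z$.

Let $\Pi(z)$ be the product of $z-l/N$ over the lattice points $l/N\in S'$. Add one neighboring lattice point to an interval whenever this is needed to make its number of points even. Then $\Pi\ge0$ on $\mathbb Z/N$. The function $\log|z-x|$ is piecewise monotone in $x$, so comparing sums with integrals gives
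$$\frac1N\log|\Pi(z)|\le W_S(z)+2\eta\log(e+|z|),\qquad\frac1N\log\Pi(l_0/N)\ge W_S(t)-2\eta .\tag{9}$$

*Step 2: a square.* Apply (F3) to $Nw$, and put $F_N(z)=F(z+t-l_0/N)$. The sub-mean inequality on discs of radius $1/N$ gives, for $\operatorname{Re}z\ge x_0$,
$$|F_N(z)|^2\le KN^2(1+|z|)^4\exp\Big(N\sup_{|z'-z|\le2/N}w(z')\Big).\tag{10}$$
Define
$$G(z)=\Pi(z)\,F_N(z)\,\overline{F_N(\bar z)}\,(1+z)^{-\lceil3\eta N\rceil}.$$
We claim that
$$|G(z)|\le e^{N(\Delta+\Psi(\operatorname{Re}z)+K\eta)}|1+z|^{-2}\qquad(\operatorname{Re}z\ge x_0),\tag{11}$$
$$0\le G(l/N)\le e^{N(-H(l/N)+K\eta)}\qquad(x_0N\le l\le N),\tag{12}$$
$$G(l_0/N)\ge e^{N(v(t)-K\eta)}.\tag{13}$$

Inequality (11) follows from (V1), (9), (10), the uniform continuity of $W_S$ and of $\Psi$ on $[x_0/2,\infty)$, and the bound $e+|z|\le3|1+z|$ on $\mathbb H$.

For (12), note that $G$ is nonnegative on the lattice and vanishes at the lattice points of $S'$. On the compact set $[x_0,1]\setminus\operatorname{int}S'$ we have $v<-H+\eta$. By upper semicontinuity, at each point $x$ of this set the supremum of $v$ over the disc of radius $2/N$ is at most $-H(x)+2\eta$. Now apply (9) and (10).

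Inequality (13) follows from (9) and $|F_N(l_0/N)|^2=e^{Nw(t)}$.

*Step 3: the measure.* Write $p=e^\theta/(1+e^\theta)$, and define
$$q(\theta)=\frac N{2\pi}\int_{\mathbb R}G(x+iy)\,e^{-N(x+iy)\theta}\,dy .$$
By (11) and Cauchy's theorem, $q$ does not depend on $x\ge x_0$. It is real because $G(\bar z)=\overline{G(z)}$. Letting $x\to\infty$ shows that $q=0$ when $p>a$. For $p\le a$, the choice $x=\max\{p,x_0\}$ gives
$$|q(\theta)|\le e^{N(\Delta+K\eta)}(1-p)^Ne^{ND(x\|p)}\le e^{N(\Delta+K\eta)}(1-p)^Np^{-Nx_0}.$$
By Fourier inversion, $G(x)=\int e^{Nx\theta}q(\theta)\,d\theta$ for $x>x_0$.

Put $j=l_0-k_n$ and $j'=N-n-j$. Then $j\ge Nx_0+1$ and $j'\ge0$; when $t=1$, we have $j'=0$. Let $\mu$ be the image under $\theta\mapsto p$ of the measure $q(\theta)p^j(1-p)^{j'-N}d\theta$. Then
$$\|\mu\|\le e^{N(\Delta+K\eta)},\qquad h_\mu(k)=\binom nkG\Big(\frac{k+j}N\Big)\quad(0\le k\le n).$$
Since $\binom nk\le\binom N{k+j}$, inequality (12) gives $0\le h_\mu\le e^{K\eta n}$. Hence $\|\mu\|_\Delta\le e^{K\eta n}$. By (13),
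$$h_\mu(k_n)\ge e^{n(H(t)+v(t)-K\eta)}\ge e^{-n(I_\Delta(t,a)+K\eta)}.$$
Normalizing $\mu$ completes the proof. $\blacksquare$

### B. Proof of Proposition 2

*Proof of (a).* Let $\|\mu\|_\Delta\le1$ and $M(s)=\int e^{ns\theta}\mu(d\theta)$. This function is holomorphic on $\mathbb H$, continuous up to the boundary, and bounded by $e^{n\Delta}$. On the boundary,
$$|M(i\omega)|e^{-n\omega^2/2}\le\|h_\mu\|_1\le1 .$$
The Poisson inequality therefore gives $|M|\le e^{n\operatorname{Re}Q}$ on $\mathbb H$.

Fourier inversion along $s=c+i\omega$, together with (2), gives
$$|h_\mu(t)|\le\frac n{2\pi}\int e^{n(\operatorname{Re}L(c+i\omega)-ct)}\,d\omega\le K_c\,n\,e^{n(L(c)-ct)} .$$
Choose $c>0$ with $L'(c)=x$ and integrate over $t\ge x$.

*Proof of (b).* Let $m=n/2$, and let $\epsilon\in(0,1)$ be small. The function $e^{mQ(s+\epsilon)}(1+s)^{-2}$ is holomorphic on $\operatorname{Re}s>-\epsilon$ and bounded there by $e^{m\Delta}|1+s|^{-2}$. Invert it as in Step 3 above, using $\operatorname{Re}s\to\infty$ and $\operatorname{Re}s=-\epsilon/2$. It equals $\int e^{ms\theta}q(\theta)\,d\theta$ for a real $q$ supported on $(-\infty,0]$, with $\|q\|_1\le K_\epsilon e^{m\Delta}$.

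Let $g$ be the convolution of $q$ with the $\mathcal N(0,1/m)$ density. The product of the $\mathcal N(\theta,1/m)$ and $\mathcal N(\theta',1/m)$ densities is a multiple, by a factor at most $\sqrt m$, of the $\mathcal N((\theta+\theta')/2,1/n)$ density. Hence $g^2=h_\mu$ for some $\mu$ on $(-\infty,0]$ with
$$\|\mu\|\le K_\epsilon^2\sqrt m\,e^{n\Delta}.$$
Plancherel's theorem and (2) give $\|h_\mu\|_1\le m\,e^{nQ(\epsilon)}$.

Put $\Phi(s)=s^2/2+Q(s+\epsilon)$. For $c>0$,
$$g(t)=\frac m{2\pi}\int e^{m(\Phi(s)-st)}(1+s)^{-2}\,d\omega,\qquad s=c+i\omega .$$
For small $\epsilon$ we have $\Phi'(0)<x$. So, for $t$ near $x$, the equation $\Phi'(c)=t$ has a solution $c>0$. By (2), this is a nondegenerate saddle point and the unique maximum of the real part of the exponent on the contour. The saddle point method gives, uniformly for $t$ near $x$,
$$g(t)^2=e^{n(\Phi(c)-ct)+O(\log n)}\ge e^{-nJ_\Delta(t)-O(\log n)},$$
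where we used $\Phi\ge L$ on the positive axis. Since $Q(0+)=0$ and $J_\Delta$ is continuous, the claim follows. $\blacksquare$

### C. Proof of Theorem 3

Write $x_-=\max\{-x,0\}$. We first solve the limiting obstacle problem.

**Lemma 2.** Consider the subharmonic functions $g$ on $\mathbb C$ with
$$g(\zeta)\le\Delta+\tfrac12(\operatorname{Re}\zeta)_-^2\ \text{ on }\mathbb C,\qquad g(x)\le\tfrac12x^2\ \text{ on }\mathbb R .$$
All of them satisfy $g(x)\le\frac12x^2-J_\Delta(x)$ on $\mathbb R$. One of them, denoted $g^*$, attains equality on all of $\mathbb R$.

*Proof.* Define
$$g^*(\zeta)=\inf_{c>0}\ \sup_{\omega\in\mathbb R}\ \operatorname{Re}\Big[\tfrac12(c+i\omega-\zeta)^2+Q(c+i\omega)\Big].$$
It is nonnegative, and subharmonic by (F4). The first bound follows by letting $c\to\max\{\operatorname{Re}\zeta,0\}$. For real $\zeta=x$, the supremum is attained at $\omega=0$ by (2). Hence $g^*(x)=\frac12x^2-J_\Delta(x)$.

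Now let $g$ be any member of the class. Replacing it by $\max\{g(\zeta),g(\bar\zeta)\}$, we may assume that it is symmetric. For $s=c+i\omega\in\mathbb H$, put
$$F(\zeta,s)=\sup_{x\in\mathbb R}\Big[g(\zeta+x)-\tfrac12\operatorname{Re}(\zeta+x-s)^2\Big].$$
The bracket tends to $-\infty$ locally uniformly as $|x|\to\infty$, so $F$ is plurisubharmonic. By (F4), the function $E(s)=\inf_\zeta F(\zeta,s)$ is subharmonic or identically $-\infty$.

Taking $\zeta=i\omega$ gives $E\le\Delta$. Taking $\zeta=0$ gives $E(s)\le\omega^2/2+cr$ for $c\le r$. By the maximum principle, $E\le\operatorname{Re}Q$.

For real $s=c$, the function $y\mapsto F(iy,c)$ is convex and even, so $E(c)=F(0,c)$. Therefore $g(x)\le\frac12(x-c)^2+Q(c)$ for every $c>0$, which is the claim. $\blacksquare$

*Proof of Theorem 3.* Put $\sigma^2=a(1-a)$ and $\varepsilon=(b-a)/2\sigma$, so that $C=(1+o(1))\varepsilon^2/2$. Fix $\Delta>0$. We show that whenever $x_\varepsilon\to x$,
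$$\varepsilon^{-2}I_{\varepsilon^2\Delta}(a+\varepsilon\sigma x_\varepsilon,\,a)\to J_\Delta(x).\tag{14}$$

To $v\in\mathcal V_{\varepsilon^2\Delta}$ associate the function
$$g_\varepsilon(\zeta)=\varepsilon^{-2}\big[v(z)-\operatorname{Re}\big(z\log a+(1-z)\log(1-a)\big)\big],\qquad z=a+\varepsilon\sigma\zeta .$$
Let $d_\varepsilon(x)=\varepsilon^{-2}D(a+\varepsilon\sigma x\|a)$, which tends to $x^2/2$ locally uniformly, and let $d^-_\varepsilon(x)=d_\varepsilon(\min\{x,0\})$. In these variables:

- (V1) reads $g_\varepsilon\le\Delta+d_\varepsilon^-(\operatorname{Re}\zeta)$.
- (V2) says that the Riesz measure of $g_\varepsilon$ dominates $\sigma/\varepsilon$ times length on the real set $\{g_\varepsilon>d_\varepsilon\}$.
- The left side of (14) equals $\max\{0,\ d_\varepsilon(x_\varepsilon)-\sup g_\varepsilon(x_\varepsilon)\}$.

*Lower bound in (14).* Take $g_\varepsilon$ within $o(1)$ of the supremum, which is nonnegative. By (F1), a subsequence converges to some $g\le\Delta+\frac12(\operatorname{Re}\zeta)_-^2$ with $g(x)\ge\limsup g_\varepsilon(x_\varepsilon)$.

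The Riesz measures are locally bounded, so $\{g_\varepsilon>d_\varepsilon\}$ has length $O(\varepsilon)$ in every bounded interval. By (F2), $g(x')\le x'^2/2$ for almost every real $x'$. The Poisson inequality in half-discs and the sub-mean inequality extend this bound to every real $x'$. Lemma 2 now gives the lower bound.

*Upper bound in (14).* For $0<\eta<1$, put $\tilde g(\zeta)=g^*(\zeta+\eta)-\eta(r+1)$. Then
$$\tilde g\le\Delta+\tfrac12(\operatorname{Re}\zeta)_-^2-\eta\ \text{ on }\mathbb C,\qquad\tilde g(x')\le\tfrac12x'^2-\tfrac\eta2\ \text{ on }\mathbb R .$$
Moreover, for a sufficiently large $R>|x|+r+1$, we have $\tilde g\le\frac12(\operatorname{Re}\zeta)^2-1$ on $\operatorname{Re}\zeta\le1-R$.

Define $g_\varepsilon=\max\{\tilde g,d^-_\varepsilon(\operatorname{Re}\zeta)\}$ for $\operatorname{Re}\zeta>-R$, and $g_\varepsilon=d^-_\varepsilon(\operatorname{Re}\zeta)$ elsewhere. For small $\varepsilon$, the two definitions agree near $\operatorname{Re}\zeta=-R$, so $g_\varepsilon$ is subharmonic. It satisfies (V1) by uniform convergence on $[-R,0]$.

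It also satisfies $g_\varepsilon\le d_\varepsilon$ on the real axis. On $[-R,R]$ this follows from uniform convergence, and beyond $R$ from $\tilde g\le\Delta\le d_\varepsilon$. So (V2) is vacuous. Finally,
$$\liminf g_\varepsilon(x_\varepsilon)\ge g^*(x+\eta)-\eta(r+1).$$
Letting $\eta\downarrow0$ proves (14).

The same limit holds for $I^1$, with $x$ replaced by $2-x$. By (1), the infimum in (6) may be restricted to a bounded range of $x$. Since $J_\Delta$ is nondecreasing,
$$\varepsilon^{-2}\lambda^*(\varepsilon^2\Delta)\to\inf_x\max\{J_\Delta(x),J_\Delta(2-x)\}=J_\Delta(1)=\tfrac12\ell(2\Delta).$$
Taking $\Delta=\kappa/2$ and using the Lipschitz continuity of $I_\Delta$ in $\Delta$ completes the proof. $\blacksquare$
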